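\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ave}[1]{#1_{\text{ave}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\begin{document}
\title{Concave envelopes for network reliability functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The envelope-based relaxations known for network reliability are assembled from bivariate functions, one for each series or parallel reduction, and this ties them to series-parallel graphs. We determine the concave envelope of the all-terminal reliability itself, for every graph. The variables are the negative logarithms of the failure probabilities, the domain is the nonnegative orthant, and the envelope is obtained by drawing one tangent on each ray from the origin. The proof rests on a logarithmic Brunn--Minkowski inequality over the cuts, which also shows that the $(n-1)$-th root of the reliability of an $n$-vertex graph is concave. Among all monotone systems, the ray formula holds exactly for those given by a matroid. As a consequence, reliability optimization on any graph is a convex mixed-integer program, and the best subgraph with $k$ edges can be matched in randomized polynomial time, up to any prescribed relative error, with $k+O(\sqrt{kn})$ edges.
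\end{abstract}
\maketitle

\section{Introduction}

To certify that a solution of a nonconvex maximization problem is good, one usually replaces the objective by a concave function lying above it. The best replacement is the following.

\begin{definition}
The \emph{concave envelope} of a function $f$ over a convex set $P$ is
\[ \ave{f}(x)=\inf\{h(x)\,:\, h \text{ is concave on } P \text{ and } h\geq f \text{ on } P\}. \]
\end{definition}

Barrera, Moreno and Mu\~noz \cite{BMM} showed that an envelope in many variables can sometimes be computed separately on each ray from the origin. They were motivated by the function $xy/(x+y-xy)$, which describes a single series reduction in a network with unreliable edges. The object behind that function is the reliability of the whole network, and it is the subject of this paper.

\begin{definition}
A \emph{system} on a finite set $E$ is a family $\cS\subseteq 2^E$ that is closed under supersets, with $E\in\cS$ and $\emptyset\notin\cS$. For $w\in\R^E_+$, let $A_w$ be the random subset of $E$ that omits each element $i$ independently with probability $q_i=e^{-w_i}$. The \emph{reliability function} of the system is
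\[ R(w)=\Prob(A_w\in\cS). \]
The system is \emph{matroidal of rank $r$} if $\cS$ is the family of spanning sets of a matroid of rank $r$.
\end{definition}

\begin{example}\label{ex:graph}
Let $G=(V,E)$ be a connected graph with $n\geq 2$ vertices, and let $\cS$ consist of the sets $A$ for which $(V,A)$ is connected. This system is matroidal of rank $n-1$, and $R$ is the \emph{all-terminal reliability} of $G$.
\end{example}

The weights $w_i=-\log q_i$ depend linearly on design decisions. If one link has weight $a_i$, then installing $x_i\in\{0,1,2,\dots\}$ parallel copies of it gives $w_i=a_ix_i$.

Our main result is that the concave envelope of the function in Example~\ref{ex:graph} is obtained ray by ray, for every graph. On each ray it is linear up to a single point of tangency, and it coincides with $R$ from there on. In particular, a tangent plane of $R$ overestimates $R$ everywhere as soon as it does so at the origin. The same construction works for every power of $R$, and it shows that $R^{1/(n-1)}$ is already concave.

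We then prove that the ray formula characterizes matroidal systems, and that for graphs the envelope equals $R$ wherever the probability of disconnection is at most $c/\log^4 n$. Finally, we apply these results to the choice of a most reliable subgraph under a budget, with no assumption on the topology or on the failure probabilities.

\section{Literature review}

Explicit envelopes go back to the bilinear case \cite{McCormick}. In higher dimension they are known for several multilinear, supermodular and product functions \cite{Rikun,TRX,KS}, and for convex or S-shaped functions of one linear form \cite{CM}. The ray construction of \cite{BMM}, stated for concave envelopes, applies to functions that are convex along rays and concave on the facets of a polytope. It does not apply to $R$, which is bounded and increasing along rays and hence not convex on them.

Computing all-terminal reliability is \#P-hard \cite{PB}, although both $R$ and $1-R$ admit randomized approximation schemes \cite{GJ,Karger}. Its shape can be complicated: as a function of a common edge probability it can have arbitrarily many inflection points \cite{GM}. The weights $-\log q_i$ are classical in reliability, for instance in simulation by exponential clocks \cite{EGL}. In the same variables, Dughmi, Roughgarden and Yan \cite{DRY} proved that the \emph{expected rank} of $A_w$ is concave. The probability of full rank is not concave once the rank is at least two.

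Our main tool is the theory of log-concave, or Lorentzian, polynomials \cite{AOV,BH}. It has been used to optimize the probability that random samples are independent in a matroid \cite{Kovacevic}, and entropy inequalities for ultra-log-concave measures on $\mathbb{N}^d$ are studied in \cite{CW}. Log-concavity of $R$ follows quickly from \cite{BH} by a Poisson limit. That property is not enough for a ray formula (Remark~\ref{rem:notenough}), and we need a stronger inequality. Its polynomial form, Lemma~\ref{lem:poly}, is a case of the entropy contraction of Cryan, Guo and Mousa \cite{CGM}. We include a short proof, which is in the spirit of entropic independence \cite{AJKPV}.

When all weights tend to zero, our inequality becomes, for graphs, a logarithmic Brunn--Minkowski inequality \cite{BLYZ} for zonotopes. The local form of the latter was proved for zonoids in \cite{vH}, and a proof for all symmetric convex bodies has been announced in \cite{OpenAI}. The rescaling in our Lemma~\ref{lem:ray} resembles the one used in \cite{LMNZ} to derive dimensional inequalities from the logarithmic one.

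The closest work in purpose is that of Barrera, Moreno, Mu\~noz and Romero \cite{BMMR}. They maximize the reliability of a series-parallel graph by relaxing each reduction with its own envelope. Their relaxation can overestimate the reliability even at integer points, and they close this gap by branching and combinatorial cuts. They also survey the heuristic and sampling methods used for other graphs. We are not aware of an earlier determination of the envelope of $R$ for general graphs.

\section{Concave envelopes for network reliability functions}

Throughout, $m=|E|$ and $w(T)=\sum_{i\in T}w_i$. Except in Section~\ref{sec:matroid}, the system is matroidal of rank $r\geq1$.

\begin{definition}
A \emph{cut} is a minimal set $C\subseteq E$ with $E\setminus C\notin\cS$. We write
\[ \cD=\{w\in\R^E_+ : R(w)>0\}=\{w\in\R^E_+ : w(C)>0\text{ for every cut }C\}. \]
The \emph{elasticity} of $R$ at $w\in\cD$ is $\eta(w)=\nabla R(w)^\intercal w/R(w)$.
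\end{definition}

The cuts of a matroidal system are the complements of the hyperplanes of the matroid. For a graph they are the minimal edge cuts.

\begin{theorem}\label{thm:main}
Let $R$ be the reliability function of a matroidal system of rank $r$. For each $w\in\cD$, the function $t\mapsto\eta(tw)$ decreases strictly from $r$ to $0$ on $(0,\infty)$. For each $\alpha>0$, the concave envelope of $R^\alpha$ over $\R^E_+$ vanishes outside $\cD$, and on $\cD$ it is
\begin{equation}\label{eq:main}
\ave{(R^\alpha)}(w)=
\begin{cases}
R(w)^\alpha & \text{if } \eta(w)\leq 1/\alpha,\\
R(t_w w)^\alpha/t_w & \text{if } \eta(w)>1/\alpha,
\end{cases}
\end{equation}
where $t_w>1$ is the unique solution of $\eta(t_w w)=1/\alpha$. In particular, $R^{1/r}$ is concave on $\R^E_+$.
\end{theorem}

\begin{remark}
Over a smaller convex set $P\subseteq\R^E_+$, formula \eqref{eq:main} is still a concave overestimator. It equals the envelope over $P$ at every point of the first case, and at a point of the second case whenever $P$ contains $0$ and $t_ww$. Thus it is the envelope over every convex cone $P\ni0$. We do not obtain the envelope over all of a box, except for trees (Example~\ref{ex:box}). The choice of variables matters: in terms of $p_i=1-q_i$, two parallel edges have reliability $p_1+p_2-p_1p_2$, which is not even quasi-concave.
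\end{remark}

We prove Theorem~\ref{thm:main} in two steps. We first compare the values of $R$ at two points through the weights of the cuts. We then show that this comparison makes the one-dimensional envelopes fit together into a concave function.

\subsection{An inequality over the cuts}

For a cut $C$, let $\pi_C(w)$ be the probability that the closure of $A_w$ is $E\setminus C$. For a graph, this is the probability that there are exactly two components and that $C$ is the set of edges between them.

\begin{lemma}\label{lem:grad}
For all $w\in\R^E_+$ and $v\in\R^E$, we have $\nabla R(w)^\intercal v=\sum_C\pi_C(w)\,v(C)$, where the sum is over all cuts.
\end{lemma}
\begin{proof}
Raising $w_i$ by $h$ has the same effect as adding $i$ to $A_w$ independently with probability $1-e^{-h}$. Hence $\partial_iR(w)$ is the probability that $A_w$ does not span and $A_w\cup\{i\}$ does. This happens exactly when the closure of $A_w$ is a hyperplane that avoids $i$. So $\partial_iR(w)=\sum_{C\ni i}\pi_C(w)$.
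\end{proof}

For $w\in\cD$, put $\beta_C(w)=\pi_C(w)\,w(C)/R(w)$. By Lemma~\ref{lem:grad}, these nonnegative numbers add up to $\eta(w)$.

\begin{theorem}\label{thm:cuts}
For all $v,w\in\cD$,
\begin{equation}\label{eq:cuts}
\frac{R(v)}{R(w)}\ \leq\ \prod_C\left(\frac{v(C)}{w(C)}\right)^{\beta_C(w)}.
\end{equation}
\end{theorem}

The proof uses two lemmas on polynomials. A nonzero homogeneous polynomial $F$ with nonnegative coefficients is \emph{strongly log-concave} if $F$ and all its nonzero partial derivatives, of every order, are log-concave on the positive orthant. If $F$ has degree $d\geq1$, then $F^{1/d}$ is concave there, because it is positive, quasi-concave and homogeneous of degree one.

We rely on the following result of Br\"and\'en and Huh \cite[Theorems 2.30 and 3.10]{BH}, in which $\mathbf{e}_i$ denotes a unit vector. Let $J$ be a nonempty set of nonnegative integer vectors with the same coordinate sum. Suppose that whenever $\nu,\nu'\in J$ and $\nu_i>\nu'_i$, there is $j$ with $\nu_j<\nu'_j$ and $\nu-\mathbf{e}_i+\mathbf{e}_j\in J$. Then $\sum_{\nu\in J}x^\nu/\nu!$ is strongly log-concave.

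Add a loop $0$ to the matroid, and let $\bar E=E\cup\{0\}$.

\begin{lemma}\label{lem:slc}
For $d\geq r$, let $F_d(x)$ be the sum of $x_{i_1}\cdots x_{i_d}$ over all sequences $(i_1,\dots,i_d)\in\bar E^d$ whose entries form a spanning set. Then $F_d$ is strongly log-concave.
\end{lemma}
\begin{proof}
We have $F_d=d!\sum_{\nu\in J}x^\nu/\nu!$, where $J$ is the set of nonnegative integer vectors with sum $d$ and spanning support. Let $\nu,\nu'\in J$ and $\nu_i>\nu'_i$. If the support of $\nu-\mathbf{e}_i$ spans, then any $j$ with $\nu_j<\nu'_j$ works. Otherwise $\nu_i=1$, $\nu'_i=0$, and the support of $\nu-\mathbf{e}_i$ spans a hyperplane. The support of $\nu'$ has an element $j$ outside this hyperplane. Then $j\neq i$, so $\nu_j=0<\nu'_j$, and $\nu-\mathbf{e}_i+\mathbf{e}_j\in J$.
\end{proof}

For a sequence $\sigma=(i_1,\dots,i_k)$, write $y_\sigma=y_{i_1}\cdots y_{i_k}$ and $\partial_\sigma=\partial_{i_1}\cdots\partial_{i_k}$.

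\begin{lemma}\label{lem:poly}
Let $F$ be strongly log-concave of degree $d\geq1$, and let $y,z$ be positive vectors. Then
\[ \frac1d\log\frac{F(z)}{F(y)}\ \leq\ \sum_{\sigma}\frac{y_\sigma\,\partial_\sigma F(y)}{d!\,F(y)}\,\log\frac{\partial_\sigma F(z)}{\partial_\sigma F(y)}, \]
where $\sigma$ ranges over the sequences of length $d-1$ with $\partial_\sigma F\not\equiv0$.
\end{lemma}
\begin{proof}
We use induction on $d$. For $d=1$ the two sides are equal. Let $d\geq2$, and discard the variables on which $F$ does not depend. Put
\[ L=\log\frac{F(z)}{F(y)},\qquad \mu_i=\frac{y_i\,\partial_iF(y)}{d\,F(y)},\qquad L'=\sum_i\mu_i\log\frac{\partial_iF(z)}{\partial_iF(y)}. \]
It suffices to prove that $L/d\leq L'/(d-1)$. Indeed, the lemma then follows by applying the induction hypothesis to each $\partial_iF$ and summing with the weights $\mu_i$.

Let $\xi_i=y_i\,\partial_iF(y)/\partial_iF(z)$. As $F$ has nonnegative coefficients, $\log F$ is a convex function of the logarithms of the variables. Its tangent at $y$ gives
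\[ \log F(\xi)\geq\log F(y)+d\sum_i\mu_i\log\frac{\xi_i}{y_i}=\log F(y)-dL'. \]
On the other hand, $F^{1/d}$ is concave and homogeneous of degree one. Its tangent at $z$, together with Euler's identity, gives
\[ F(\xi)^{1/d}\leq F(z)^{1/d}\,\frac{\sum_i\xi_i\,\partial_iF(z)}{d\,F(z)}=F(z)^{1/d}\,\frac{F(y)}{F(z)}. \]
The two bounds yield $-L'\leq L/d-L$, which is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cuts}]
Both sides of \eqref{eq:cuts} are continuous on $\cD\times\cD$, so we may assume that $v$ and $w$ are positive. Take $d>\max\{r,v(E),w(E)\}$. Define a probability vector $y$ on $\bar E$ by $y_i=w_i/d$ for $i\in E$ and $y_0=1-w(E)/d$. Define $z$ from $v$ in the same way. If $X_1,\dots,X_d$ are independent with law $y$, then $F_d(y)$ is the probability that they span.

For $\sigma\in\bar E^{d-1}$, the linear form $\partial_\sigma F_d(x)$ is $d!$ times the sum of those $x_i$ for which $\sigma$ and $i$ together span. There are three cases.
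\begin{itemize}
\item If $\sigma$ spans, this form equals $d!$ at both $y$ and $z$.
\item If the closure of $\sigma$ is $\bar E\setminus C$ for a cut $C$, it equals $d!\,w(C)/d$ at $y$ and $d!\,v(C)/d$ at $z$.
\item Otherwise it is identically zero.
\end{itemize}
Only the second case contributes to the sum in Lemma~\ref{lem:poly}. Let $\pi_{C,d}$ be the probability that the closure of $\{X_1,\dots,X_{d-1}\}$ is $\bar E\setminus C$. Multiplying the inequality of that lemma by $d$, we obtain
\begin{equation}\label{eq:finite}
\log\frac{F_d(z)}{F_d(y)}\leq\sum_C\frac{\pi_{C,d}\,w(C)}{F_d(y)}\,\log\frac{v(C)}{w(C)}.
\end{equation}

Now let $d\to\infty$. For $T\subseteq E$, the probability that $X_1,\dots,X_d$ all avoid $T$ is $(1-w(T)/d)^d$, which tends to $e^{-w(T)}=\Prob(A_w\cap T=\emptyset)$. The same limit holds with $d-1$ samples. By inclusion--exclusion, in both cases the set of sampled elements of $E$ converges in law to $A_w$. Hence $F_d(y)\to R(w)$ and $\pi_{C,d}\to\pi_C(w)$, and likewise $F_d(z)\to R(v)$. Thus \eqref{eq:finite} gives \eqref{eq:cuts}.
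\end{proof}

We will use Theorem~\ref{thm:cuts} mostly in the following form.

\begin{corollary}\label{cor:logBM}
Let $v,w,z\in\R^E_+$ and $0<\theta<1$. If $z(C)\geq v(C)^\theta w(C)^{1-\theta}$ for every cut $C$, then
\[ R(z)\geq R(v)^\theta R(w)^{1-\theta}. \]
In particular, if $z(C)\geq w(C)$ for every cut $C$, then $R(z)\geq R(w)$.
\end{corollary}
\begin{proof}
We may assume that $v,w\in\cD$, and then $z\in\cD$. Applying \eqref{eq:cuts} twice with base point $z$ gives
\[ \frac{R(v)^\theta R(w)^{1-\theta}}{R(z)}\leq\prod_C\left(\frac{v(C)^\theta w(C)^{1-\theta}}{z(C)}\right)^{\beta_C(z)}\leq1.\qedhere \]
\end{proof}

\subsection{Concavity over the orthant}

The next lemma is a general condition under which an envelope can be computed along rays. It takes the place of the facet condition of \cite{BMM}.

\begin{lemma}\label{lem:ray}
Let $f:\R^m_+\to\R_+$ be bounded and nondecreasing in each variable. If $(s,x)\mapsto f(e^sx)$ is log-concave on $\R\times\R^m_+$, then the concave envelope of $f$ over $\R^m_+$ is
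\begin{equation}\label{eq:ray}
g(x)=\sup_{0<\lambda\leq1}\lambda f(x/\lambda).
\end{equation}
\end{lemma}
\begin{proof}
Clearly $g\geq f$. If $h\geq f$ is concave, then
\[ h(x)\geq\lambda h(x/\lambda)+(1-\lambda)h(0)\geq\lambda f(x/\lambda), \]
so $h\geq g$. It remains to prove that $g$ is concave.

Let $x=\mu_1x_1+\mu_2x_2$, where $x_1,x_2\in\R^m_+$, $\mu_1,\mu_2>0$ and $\mu_1+\mu_2=1$. Take any $\lambda_1,\lambda_2\in(0,1]$ and put $a_k=\mu_k\lambda_kf(x_k/\lambda_k)$. We must show that $g(x)\geq a_1+a_2$. If $a_2=0$, this follows from monotonicity by choosing $\lambda=\mu_1\lambda_1$. The case $a_1=0$ is symmetric. Otherwise, define
\[ \theta_k=\frac{a_k}{a_1+a_2},\qquad\rho_k=\frac{\mu_k\lambda_k}{\theta_k},\qquad\lambda=\rho_1^{\theta_1}\rho_2^{\theta_2}. \]
By the arithmetic--geometric mean inequality, $\lambda\leq\mu_1\lambda_1+\mu_2\lambda_2\leq1$. The point $(-\log\lambda,x)$ is the convex combination, with weights $\theta_k$, of the points $(-\log\rho_k,\mu_kx_k/\theta_k)$. Log-concavity therefore gives
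\[ \lambda f(x/\lambda)\geq\prod_{k=1}^2\bigl(\rho_kf(x_k/\lambda_k)\bigr)^{\theta_k}=\prod_{k=1}^2\left(\frac{a_k}{\theta_k}\right)^{\theta_k}=a_1+a_2.\qedhere \]
\end{proof}

\begin{remark}\label{rem:notenough}
Log-concavity of $f$, or even concavity of a power of $f$, would not suffice. The function $f(x,y)=\min\{x,1\}(1+\min\{y,1\})^2$ has a concave cube root. However, $g(1,0)=1$, $g(1,\tfrac12)=\tfrac94$ and $g(1,1)=4$, so $g$ is not concave.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $(s,x)=\theta(s_1,x_1)+(1-\theta)(s_2,x_2)$ with $0<\theta<1$. For every cut $C$, the arithmetic--geometric mean inequality gives
\[ e^sx(C)\geq\bigl(e^{s_1}x_1(C)\bigr)^\theta\bigl(e^{s_2}x_2(C)\bigr)^{1-\theta}. \]
By Corollary~\ref{cor:logBM}, the function $(s,x)\mapsto R(e^sx)$ is log-concave, and so is its $\alpha$-th power. Lemma~\ref{lem:ray} yields
\begin{equation}\label{eq:sup}
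\ave{(R^\alpha)}(w)=\sup_{s\geq0}\,e^{-s}R(e^sw)^\alpha,
\end{equation}
which is zero for $w\notin\cD$.

Fix $w\in\cD$. The function $s\mapsto\log R(e^sw)$ is concave, nondecreasing and bounded above. Its derivative $\eta(e^sw)$ is therefore nonincreasing and tends to $0$ as $s\to\infty$. The function $t\mapsto R(tw)$ is analytic, and near $t=0$,
\begin{equation}\label{eq:small}
R(tw)=t^r\sum_{B\text{ basis}}\ \prod_{i\in B}w_i+O(t^{r+1}).
\end{equation}
The leading coefficient is positive, so $\eta(tw)\to r$ as $t\to0$. Being analytic, monotone and nonconstant, $\eta(tw)$ is strictly decreasing.

The logarithmic derivative of the expression in \eqref{eq:sup} is $\alpha\eta(e^sw)-1$. So the supremum is attained at $s=0$ if $\eta(w)\leq1/\alpha$, and at $e^s=t_w$ otherwise. This is \eqref{eq:main}. For $\alpha=1/r$ only the first case occurs, so $R^{1/r}$ equals its concave envelope.
\end{proof}

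The supporting hyperplanes are also explicit.

\begin{corollary}\label{cor:tangent}
For $w\in\cD$ and $v\in\R^E_+$,
\begin{equation}\label{eq:power}
R(v)\leq R(w)\left(\frac{\nabla R(w)^\intercal v}{\nabla R(w)^\intercal w}\right)^{\eta(w)}.
\end{equation}
The tangent plane of $R$ at $w$ overestimates $R$ on all of $\R^E_+$ if and only if $\eta(w)\leq1$.
\end{corollary}
\begin{proof}
We may assume that $v\in\cD$. Apply the arithmetic--geometric mean inequality to \eqref{eq:cuts}, with weights $\beta_C(w)/\eta(w)$, and use Lemma~\ref{lem:grad}. This gives \eqref{eq:power}. If $\eta=\eta(w)\leq1$, the bound $t^\eta\leq1+\eta(t-1)$ turns \eqref{eq:power} into the tangent inequality. If $\eta>1$, the tangent plane takes the negative value $(1-\eta)R(w)$ at the origin.
\end{proof}

\subsection{On the matroid condition}\label{sec:matroid}

One may hope to extend Theorem~\ref{thm:main} to other systems, such as two-terminal networks. The next result rules this out.

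\begin{theorem}\label{thm:char}
For an arbitrary system with reliability function $R$, the following are equivalent.
\begin{enumerate}
\item[(a)] The system is matroidal.
\item[(b)] The concave envelope of $R$ over $\R^E_+$ is given by \eqref{eq:ray} with $f=R$.
\item[(c)] Some positive power of $R$ is concave on $\R^E_+$.
\item[(d)] The set $\{w\in\R^E_+:R(w)\geq\rho\}$ is convex for every $\rho$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have shown that (a) implies (b) and (c), and (c) clearly implies (d). Suppose that (a) fails. We show that (b) and (d) both fail.

A set belongs to $\cS$ exactly when its complement contains no cut. If the cuts were the circuits of a matroid, then $\cS$ would be the family of spanning sets of its dual. So the circuit elimination axiom fails: there are distinct cuts $C_1,C_2$ and $i\in C_1\cap C_2$ such that $Z\setminus\{i\}$ contains no cut, where $Z=C_1\cup C_2$.

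Call $A\subseteq Z$ \emph{good} if $Z\setminus A$ contains no cut. Then $\{i\}$ is good. The symmetric difference of $C_1$ and $C_2$ is good too, because $C_1\cap C_2$ is a proper subset of a cut. Let $A$ be a minimal good subset of this symmetric difference. It meets both $C_1$ and $C_2$, so it contains two distinct elements $j,k$. Put $Y=(E\setminus Z)\cup(A\setminus\{j,k\})$. For $T\subseteq\{i,j,k\}$, we have $Y\cup T\in\cS$ if and only if $i\in T$ or $\{j,k\}\subseteq T$.

Give weight $x$ to $i$, weight $y$ to $j$ and $k$, weight $N$ to each element of $Y$, and weight $0$ to the rest. The resulting reliability is within $me^{-N}$ of
\[ R_0(x,y)=1-e^{-x}\bigl(1-(1-e^{-y})^2\bigr), \]
uniformly in $x$ and $y$. Dividing all weights by $\lambda\leq1$ only improves this error bound. Letting $N\to\infty$, we see that (d) would make $R_0$ quasi-concave, and that (b) would make $g_0(x,y)=\sup_{0<\lambda\leq1}\lambda R_0(x/\lambda,y/\lambda)$ concave.

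We have $R_0=1-e^{-x-\psi(y)}$, where $\psi(y)=y-\log(2-e^{-y})$ is strictly convex and $\psi(0)=0$. Thus $R_0$ takes equal values at $(\psi(1),0)$ and $(0,1)$, and a smaller value at their midpoint. So (d) fails.

Next, let $\mu=\max_{t>0}(1-e^{-t})^2/t$. For small $\varepsilon$, we have $g_0(2\varepsilon,0)\geq1-e^{-2\varepsilon}$ and $g_0(0,2\varepsilon)=2\mu\varepsilon$. If $g_0$ were concave, then $g_0(\varepsilon,\varepsilon)\geq(1+\mu)\varepsilon-O(\varepsilon^2)$. But
\[ \frac{g_0(\varepsilon,\varepsilon)}{\varepsilon}\leq\sup_{t>0}\frac{R_0(t,t)}{t}\leq\sup_{t>0}\left(\frac{1-e^{-t}}{t}+\frac{(1-e^{-t})^2}{t}\right)<1+\mu. \]
The last inequality holds because the function in parentheses is continuous, is everywhere below $1+\mu$, and tends to $1$ and $0$ at the two ends of $(0,\infty)$. So (b) fails.
\end{proof}

\subsection{On the contact set}

By Theorem~\ref{thm:main}, $R$ coincides with its envelope at $w\in\cD$ exactly when $\eta(w)\leq1$. For graphs, a mild reliability requirement already guarantees this.

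\begin{proposition}\label{prop:contact}
Let $R$ be the all-terminal reliability of a connected graph with $n\geq2$ vertices. Let $w\in\cD$ and $u=1-R(w)$. Then
\[ \eta(w)\leq\frac{4u}{(1-u)^2}\,\log^4\frac{en}{u}. \]
Hence there is an absolute constant $c>0$ such that $\ave{R}(w)=R(w)$ whenever $1-R(w)\leq c/\log^4n$.
\end{proposition}
\begin{proof}
Let each edge $i$ appear at an independent exponential time of rate $w_i$, so that the edge set at time $t$ has the law of $A_{tw}$. At time $t$, let $K_t+1$ be the number of components, and let $W_t$ be the total weight of the edges joining different components. Put $\kappa(t)=\Ex K_t$ and $\omega(t)=\Ex W_t$. Then $\kappa'=-\omega$, the function $\omega$ is nonincreasing, and $\kappa(1)\geq u>0$. By Lemma~\ref{lem:grad},
\begin{equation}\label{eq:c1}
(1-u)\,\eta(w)=\Ex\bigl[W_1\mathbf{1}_{\{K_1=1\}}\bigr]\leq\omega(1).
\end{equation}

Condition on the graph at a time $t<1$, and set one component aside. The other $K_t$ components have boundary weights $d_j$ with $\sum_jd_j\leq2W_t$. The $j$-th one is still a component at time $1$ with probability $e^{-(1-t)d_j}$, and $K_1$ is at least the number of those that are. Jensen's inequality gives
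\[ \kappa(1)\geq\Ex\sum_{j=1}^{K_t}e^{-(1-t)d_j}\geq\kappa(t)\exp\left(-\frac{2(1-t)\,\omega(t)}{\kappa(t)}\right). \]
In terms of $h(s)=\log(\kappa(1-s)/\kappa(1))$, this says that $h(s)\leq2sh'(s)$. So $h(s)/\sqrt s$ is nondecreasing on $(0,1]$. Put $H=\log(en/u)\geq1$. Since $h(1)\leq H$, we have $h(s)\leq1$ at $s=H^{-2}$, and therefore
\begin{equation}\label{eq:c2}
\omega(1)\leq\frac{\kappa(1-s)-\kappa(1)}{s}\leq2H^2\kappa(1).
\end{equation}

Changing the state of edge $i$ changes $K_1$ by one if its ends are not connected in $A_w\setminus\{i\}$, and leaves $K_1$ unchanged otherwise. The Efron--Stein inequality thus gives
\[ \operatorname{Var}K_1\leq\sum_i(1-e^{-w_i})\,\Prob(i\text{ joins two components of }A_w)\leq\omega(1). \]
By the Cauchy--Schwarz inequality, $\kappa(1)^2\leq u\,\Ex K_1^2$, so $(1-u)\kappa(1)^2\leq u\,\omega(1)$. With \eqref{eq:c2}, this yields $\omega(1)\leq4uH^4/(1-u)$, and \eqref{eq:c1} completes the proof.
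\end{proof}

Some dependence on $n$ is needed. For a tree with all failure probabilities equal to $q$, we have $\eta=(n-1)q\log(1/q)/(1-q)$, which equals $1$ when $u\sim1/\log n$. We do not know whether the exponent $4$ can be lowered to $1$.

\section{Reliability optimization over arbitrary graphs}

Let $G$ be a connected graph with $n\geq2$ vertices and failure probabilities $q_i\in(0,1)$. Put $a_i=-\log q_i$ and $a\circ x=(a_ix_i)_{i\in E}$. The subgraph selected by $x\in\{0,1\}^E$ has reliability $R(a\circ x)$. The problem of \cite{BMMR} is to maximize this value subject to linear constraints on $x$.

By Theorem~\ref{thm:main}, the equivalent objective $R(a\circ x)^{1/(n-1)}$ is concave on $\R^E_+$. The problem is therefore a convex mixed-integer program for every graph, with no auxiliary variables and no error at integer points. The same holds if parallel copies are allowed. We now show that its continuous relaxation can be solved and rounded with a guarantee.

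\begin{theorem}\label{thm:design}
Let the probabilities $q_i$, the costs $c_i\geq0$ and the budget $B$ be rational, and let $0<\varepsilon,\delta\leq1$. Suppose that the largest reliability $R^*$ of a spanning subgraph of cost at most $B$ is positive. There is a randomized algorithm, polynomial in the input size, $1/\varepsilon$ and $1/\delta$, that with probability at least $3/4$ finds $z\in\{0,1\}^E$ with
\[ c^\intercal z\leq(1+\varepsilon)B+O(n\,c_{\max}/\varepsilon)\qquad\text{and}\qquad R(a\circ z)\geq(R^*)^{1+\delta}. \]
Here $c_{\max}=\max_ic_i$, and the implied constant is absolute.
\end{theorem}

The second bound implies that the failure probability is at most $(1+\delta)(1-R^*)$. Since $\log(1/R^*)$ is polynomially bounded in the input size, it also gives any prescribed relative error in the reliability. For unit costs and $B=k$, the choice $\varepsilon=\sqrt{(n-1)/k}$ gives $k+O(\sqrt{kn})$ edges.

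The proof uses two known results.
\begin{enumerate}
\item[(i)] The reliability $R$ of a graph can be estimated within $\tau\min\{R,1-R\}$, with high probability, in time polynomial in the input size and $1/\tau$. This combines the scheme for $1-R$ in \cite{Karger} with the scheme for $R$ in \cite{GJ}. For failure probabilities close to $1$, one uses the sampler of \cite{ALOVV} instead of the latter; see \cite[Sections 1 and 3.1]{CGZZ}.
\item[(ii)] Let $x\in[0,1]^m$ and $\sum_ix_iv_iv_i^\intercal=I_N$, and let $c\in\R^m_+$ and $0<\epsilon<1/4$. A randomized polynomial-time algorithm of Lau and Zhou \cite[Theorem 1.8]{LZ} finds, with probability $1-e^{-\Omega(N)}$, a vector $z\in\{0,1\}^m$ with $\sum_iz_iv_iv_i^\intercal\succeq I_N$ and $c^\intercal z\leq(1+6\epsilon)c^\intercal x+15Nc_{\max}/\epsilon$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Let $Q=\{x\in[1/m,1]^E:c^\intercal x\leq B+c_{\max}\}$ and $U(x)=-\log R(a\circ x)$. By Theorem~\ref{thm:main}, $U$ is convex on $Q$, and it is positive. Let $x^*$ minimize $U$ over $Q$. Raising the zero entries of an optimal design to $1/m$ gives a point of $Q$, so $U(x^*)\leq-\log R^*$.

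We first estimate the gradient of $\log U$. Fix $x\in Q$, write $R=R(a\circ x)$, and let $R_i$ be the reliability when edge $i$ is made perfect. Then
\[ \partial_i\log U=-\frac{a_i(R_i-R)}{RU},\qquad 0\leq R_i-R\leq\min\{R_i,1-R\}. \]
With $\Lambda=m+2\max_ia_i$, which is polynomially bounded, we claim that
\begin{equation}\label{eq:lip}
a_i\min\{R_i,1-R\}\leq\Lambda RU.
\end{equation}
If $U\leq1$, this follows from $1-R=R(e^U-1)\leq2RU$. If $U>1$, we use $R\geq(1-e^{-a_ix_i})R_i$, which gives $a_iR_i\leq(a_i+1/x_i)R\leq\Lambda RU$.

Hence $|\partial_i\log U|\leq\Lambda$. By (i), we can estimate both $R$ and $R_i$ within $\tau\min\{R_i,1-R\}$, and both $R$ and $U$ with relative error $O(\tau)$. By \eqref{eq:lip}, this determines $\partial_i\log U$ within $O(\tau\Lambda)$. So in polynomial time we obtain a vector $\gamma$ with
\[ \|\gamma-\nabla\log U(x)\|_1\leq\delta/6,\qquad\|\gamma\|_2\leq\Gamma:=m\Lambda+1. \]
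Polynomially many bits suffice for the edge probabilities, since a relative error $\tau/m$ in each of them and in its complement changes $R$ and $1-R$ by a relative $O(\tau)$.

Starting anywhere in $Q$, repeatedly replace $x$ by the Euclidean projection of $x-\delta\gamma/(6\Gamma^2)$ onto $Q$. If $U(x)>(1+\delta/2)U(x^*)$, convexity of $U$ gives
\[ \gamma^\intercal(x-x^*)\geq1-\frac{U(x^*)}{U(x)}-\frac\delta6\geq\frac\delta6, \]
and the step lowers $\|x-x^*\|_2^2$ by at least $\delta^2/(36\Gamma^2)$. This squared distance starts at no more than $m$. So one of the first $\lceil36m\Gamma^2/\delta^2\rceil+1$ iterates satisfies $U(x)\leq(1+\delta/2)U(x^*)$. We keep the iterate with the smallest estimate of $U$. With estimates of relative error $\delta/10$, it satisfies $U(x)\leq(1+\delta)U(x^*)$, and so $R(a\circ x)\geq(R^*)^{1+\delta}$.

It remains to round $x$. Let $b_i\in\R^V$ be the signed incidence vector of edge $i$, and let $L_x=\sum_ia_ix_ib_ib_i^\intercal$. This Laplacian is positive definite on the space orthogonal to the all-ones vector. In that space, apply (ii) with $v_i=\sqrt{a_i}\,L_x^{-1/2}b_i$ and $\epsilon=\varepsilon/6$. If $n$ is small, first add a constant number of new unit coordinate vectors of cost zero, so that the success probability is at least $7/8$. We obtain $z\in\{0,1\}^E$ with the stated cost and with $L_z\succeq L_x$. Evaluating both quadratic forms at the indicator of one side of a cut $C$ shows that $(a\circ z)(C)\geq(a\circ x)(C)$. By Corollary~\ref{cor:logBM}, $R(a\circ z)\geq R(a\circ x)$.
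\end{proof}

\section{Examples of reliability functions and their envelopes}

\begin{example}
The complete graph $K_4$ admits no series or parallel reduction. When all its weights equal $t$, its reliability is
\[ 1-4e^{-3t}-3e^{-4t}+12e^{-5t}-6e^{-6t}, \]
and $\eta=1$ at $t\approx0.7445$. Along this ray, the envelope agrees with $R$ for edge failure probabilities up to about $0.475$. By Corollary~\ref{cor:tangent} and symmetry, the tangent plane at this point gives
\[ R(w)\leq\gamma\,(w_1+\dots+w_6)\quad\text{for all }w\in\R^6_+, \]
with the best possible constant $\gamma\approx0.143$.
\end{example}

\begin{example}\label{ex:box}
For a tree, $R(w)=\prod_i(1-e^{-w_i})$ and $\eta(w)=\sum_iw_i/(e^{w_i}-1)$. In this case we can also treat a box $P=\prod_i[0,b_i]$.

More generally, let $f(x)=\prod_i\phi_i(x_i)$, where each $\phi_i$ is continuous and nondecreasing on $[0,b_i]$, positive on $(0,b_i]$, and such that $\log\phi_i(e^s)$ is concave in $s$. Write $x\wedge b$ for the coordinatewise minimum. Then $\log f((e^sx)\wedge b)$ is a sum of concave nondecreasing functions of the terms $s+\log x_i$, so Lemma~\ref{lem:ray} applies to $f(x\wedge b)$. We claim that over $P$,
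\[ \ave{f}(x)=\sup_{0<\lambda\leq1}\ \lambda\prod_i\phi_i\bigl(\min\{x_i/\lambda,b_i\}\bigr). \]
The right side is a concave overestimator by the lemma. It is the least one, because for $0<\lambda<1$ each $x\in P$ can be written as $\lambda((x/\lambda)\wedge b)+(1-\lambda)y$, where $y_i=\max\{x_i-\lambda b_i,0\}/(1-\lambda)\in[0,b_i]$ and $f(y)\geq0$. For $f=x_1x_2$, this gives McCormick's envelope $\min\{b_2x_1,b_1x_2\}$.
\end{example}

\begin{example}
Send a word of a linear code of dimension $r$ over a channel that erases symbol $i$ independently with probability $e^{-w_i}$. The word is determined exactly when the surviving columns of a generator matrix span. The probability $R(w)$ of this event therefore has the envelope \eqref{eq:main}, and $R^{1/r}$ is concave. Here the cuts are the minimal supports of nonzero codewords.
\end{example}

\begin{example}
Let $T(w)$ be the sum of $\prod_{i\in B}w_i$ over the bases $B$ of a matroid. By \eqref{eq:small}, $R(tw)/t^r\to T(w)$ as $t\to0$, so Corollary~\ref{cor:logBM} also holds for $T$. For a graph, $T(w)$ is the determinant of a reduced Laplacian. The concavity of $R^{1/(n-1)}$ thus has Minkowski's determinant inequality for Laplacians as its limit when almost all edges fail. Expansion \eqref{eq:small} also shows that the exponent $1/r$ in Theorem~\ref{thm:main} cannot be increased for any matroid.
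\end{example}

\end{document}
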